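\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dx}{d_x}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sst}{\mathcal{S}_{\mathrm{stat}}}
\newcommand{\Sdy}{\mathcal{S}_{\mathrm{dyn}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\col}{col}
\allowdisplaybreaks

\title{\LARGE\bf Learning to Stabilize without the Adjoint:\\
The Sample Cost of Coupling Stable and Unstable Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn to stabilize a linear time-invariant (LTI) system with $\dx$ states and $\ell$ unstable modes. The method of Toso, Ye and Anderson works on the left unstable subspace, and it spends $\dx$ samples simulating the adjoint system to find that subspace. We determine when this cost is necessary. Let $\chi$ bound the coupling between the stable and unstable dynamics, and let $\delta$ be the stability radius of the stable part. For a normalized class of systems with $\chi/\delta$ above a constant, the minimax sample complexity is $\min\{\dx,\ \ell\chi^2/\delta^2,\ \ell/\delta\}$ up to logarithms. We also identify the logarithms, obtaining bounds that match up to constants in several regimes. The lower bound holds for adaptive randomized learners, noise-free data, and LTI controllers of any order and gain. In particular, $\Omega(\dx)$ samples can be necessary for a single unstable mode whose left and right eigenvectors make an angle $\mathcal O(\dx^{-1/2})$. We also give a class on which deterministic learners need $\Theta(\dx)$ samples and randomized learners need $\Theta(\log\dx)$.
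\end{abstract}

\section{Introduction}

A high-dimensional system often has few unstable modes, and one hopes to stabilize it from correspondingly few samples. Forward trajectories reveal the \emph{right} unstable subspace quickly. Feedback built on that subspace alone can fail, because the input excites the stable modes and these drive the unstable ones through a coupling block $\Delta$. Hu, Wierman and Qu \cite{hu} and Zhang, Nakahira and Qu \cite{zhang24} handle this by applying the input only periodically, under a condition that makes the stable modes decay quickly relative to the unstable growth.

Toso, Ye and Anderson \cite{toso} use the \emph{left} unstable subspace instead. The closed loop is then block triangular, so the coupling does not affect its spectrum. Their sample complexity is $\widetilde{\mathcal O}(\ell^2d_u)+\mathcal O(\dx)$, where $d_u$ is the number of inputs. The last term is the only one that is polynomial in the state dimension. It arises because the left subspace is computed from the adjoint system, which is simulated by collecting $Ae_1,\dots,Ae_{\dx}$. These samples determine all of $A$. This leaves three questions.

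\medskip
\noindent$\bullet$ \emph{Can the $\mathcal O(\dx)$ term be avoided, by any method?}

\noindent$\bullet$ \emph{How does the optimal number of samples depend on the coupling?}

\noindent$\bullet$ \emph{Are random probes more informative than deterministic ones?}

\subsection{Contributions}

\noindent$\bullet$ \textbf{The linear term is necessary.}
Theorem~\ref{thm:lower} bounds the samples needed by any learner that returns an LTI controller. It gives $\Omega(\dx)$ already for one input, one unstable mode, stability radius $1/\dx$ and coupling $\dx^{-1/2}$. The data are exact, and every system in the class has a stabilizing gain of norm at most $18$.

\smallskip
\noindent$\bullet$ \textbf{A matching method without the adjoint.}
Algorithm~\ref{alg} replaces the adjoint simulation by a random sketch of the left unstable subspace. Its sample count does not depend on $\dx$ (Theorem~\ref{thm:upper}). The better of this method and full identification is within a factor $\mathcal O(\log(1/\delta))$ of our lower bound. It is within a constant factor in the regimes of Corollary~\ref{cor:tight}.

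\smallskip
\noindent$\bullet$ \textbf{An exponential gain from randomization.}
For $\ell=1$ and $\delta=1/\dx$, the deterministic sample complexity jumps from $\mathcal O(\log\dx)$ to $\Theta(\dx)$ when the coupling grows by a constant factor. The randomized complexity is still $\Theta(\log\dx)$ at that point, and then grows quadratically in the coupling (Corollary~\ref{cor:example}).

\subsection{Related Work}

\noindent$\bullet$ \textbf{Stabilizing on a subspace.}
The closest works are \cite{toso,hu,zhang24} and the controller inference of Werner and Peherstorfer \cite{wp-context}. They give methods, but no minimax lower bounds in terms of the coupling. For partially observed systems, \cite{zhang25} shows that a small-gain condition is needed if only the unstable component is learned. It leaves the learning of part of the stable component as a future direction. Our ratio $\chi/\delta$ is a small-gain quantity. In the fully observed setting, we quantify the cost of exceeding the small-gain threshold.

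\smallskip
\noindent$\bullet$ \textbf{Hardness of stabilization.}
The sample lower bounds of \cite{tsiamis,zeng} rely on noise and poor controllability. Chen and Hazan \cite{chenhazan} prove a regret lower bound without restricting the number of unstable modes. Informativity results \cite{waarde,wp-sample} require as many samples as the intrinsic state dimension, but they ask for a controller that stabilizes \emph{every} model consistent with the data. They do not cover learners that know a bound on the coupling or may fail with small probability. Both freedoms can reduce the sample complexity exponentially.

\smallskip
\noindent$\bullet$ \textbf{Transpose-free linear algebra.}
Lower bounds for algorithms that multiply by a matrix but not by its transpose appear in \cite{dem,cemmu,hht,amsel}. We take the hidden Haar matrix from Derezi\'nski, Epperly and Meyer \cite{dem}. A hidden Gaussian row is used in \cite{amsel}. The residual bounds of \cite{dem,cemmu} concern one right-hand side. We need a determinant bound for $\ell$ right-hand sides, in a dimension proportional to the number of queries, and we prove it in Lemma~\ref{lem:haar}.

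\smallskip
\noindent$\bullet$ \textbf{Other tools.}
Our lower bound uses the Poisson integral constraint of Freudenberg and Looze \cite{fl} and the Remez inequality of Brudnyi and Ganzburg \cite{bg}. Our sketch combines the forward-gradient estimator \cite{baydin} with multilevel Monte Carlo \cite{giles}.

\subsection{Notation}
We write $\|\cdot\|$ for the spectral norm, $\rho(\cdot)$ for the spectral radius, $\col(\cdot)$ for the column space, and $\log_+=\max\{\log,0\}$. A matrix is \emph{stable} if its spectral radius is below one, and \emph{unstable} otherwise. For $V$ with $\ell$ columns, let $\vol(V)=\det(V^*V)^{1/2}$. Then $\vol(LV)\le\|L\|^\ell\vol(V)$, $\vol(VM)=\vol(V)|\det M|$ for square $M$, and $\vol([V\ V'])\le\vol(V)\vol(V')$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed.

\section{Problem Formulation}

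We consider
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\R^{\dx},\quad u_t\in\R^{\ell}.
\end{equation}

\subsection{Coupling and Stability Radius}

Let $[P_1\ P_2]$ be orthogonal, with the $\ell$ columns of $P_1$ spanning the right unstable subspace. Then
\[
[P_1\ P_2]^\top A\,[P_1\ P_2]=\begin{bmatrix}A_u&\Delta\\0&A_s\end{bmatrix}.
\]
The block $\Delta$ is the coupling of \cite{hu}, discussed in \cite[Remark 1]{toso}. Define
\[
X=\sum_{j\ge0}A_u^{-j-1}\Delta A_s^j,\qquad W=P_1^\top+XP_2^\top .
\]
Since $A_uX-XA_s=\Delta$, we have $WA=A_uW$. Thus the rows of $W$ span the left unstable subspace.

\begin{definition}\label{def:class}
For $\chi\in[0,1]$ and $\delta\in(0,1/2]$, the class $\cC=\cC(\dx,\ell,\chi,\delta)$ consists of the pairs $(A,B)$ such that
\begin{enumerate}
\item[(i)] $\|\Delta\|\le\chi$;
\item[(ii)] $A_s$ is stable and $\|(zI-A_s)^{-1}\|\le1/\delta$ for all $|z|\ge1$;
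\item[(iii)] the singular values of $A_u$ lie in $[4,8]$, $\|A_s\|\le2$, $\|B\|\le2$, and $\sigma_{\min}(WB)\ge1/2$.
\end{enumerate}
\end{definition}

The tangent of the largest angle between the left and right unstable subspaces is $\|X\|$, and $\|\Delta\|/10\le\|X\|\le\|\Delta\|/2$. So $\chi$ bounds this angle. Condition (ii) says that the complex stability radius of $A_s$ is at least $\delta$. For normal $A_s$ this radius is $1-\rho(A_s)$, the margin that appears in \cite{toso}. As in that paper, we allow non-diagonalizable matrices.

Condition (iii) fixes the remaining scales. Its last part is the actuation assumption of \cite{hu}. It ensures that the gain $K_\star=-(WB)^{-1}A_uW$, which is stabilizing, has norm at most $18$.

\subsection{Learners and Sample Complexity}

A \emph{sample} is one transition: the learner chooses $(x,u)$ and observes $Ax+Bu$ exactly. Its choices may be adaptive and randomized, and it knows $\dx,\ell,\chi,\delta$. A rollout of length $\tau$ costs $\tau$ samples. This model covers both phases of the method in \cite{toso}.

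\medskip
\noindent\textbf{Goal:} Return a controller that, for each $(A,B)\in\cC$, makes the closed-loop matrix stable with probability at least $1-\eta$.
\medskip

Let $\Sst(\eta)$ be the least sample budget that achieves this with a static gain $u=Kx$. Let $\Sdy(\eta)\le\Sst(\eta)$ be the least budget when any finite-dimensional LTI controller is allowed. Deterministic learners fall under the case $\eta=0$. Our bounds are expressed through
\begin{equation}\label{eq:F}
F(r)=\frac{\ell}{\delta}\log\Big(1+\frac{\chi^2}{\delta^2}\min\Big\{1,\frac{\delta r}{\ell}\Big\}\Big),
\qquad r_+=\ell+\log\frac1{\delta\eta},\qquad r_-=\ell+\log_+\frac{\delta^8}{\eta},
\end{equation}
with $r_\pm=\infty$ when $\eta=0$. We always have $F(r)\le r\chi^2/\delta^2$. For $\chi\ge\delta$ we also have
\begin{equation}\label{eq:Flow}
F(r)\ge(\log2)\min\{r\chi^2/\delta^2,\ \ell/\delta\}.
\end{equation}

\section{Sketching the Left Unstable Representation}

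Stability depends only on how the gain acts on the states that the input excites. We therefore estimate $W$ so that it is accurate on those states, without requiring a small subspace distance.

Suppose that $\widehat P\approx P_1$ and $\widehat A\approx A_u$. Put
\[
W_j=\widehat A^{-j}\widehat P^\top A^j,\qquad D_j=W_{j+1}-W_j .
\]
For any $x$, a zero-input rollout of length $j+1$ gives $D_jx$. The matrices $W_j$ approach $W$, and $\|D_j\|$ is at most of order $\chi2^{-j}$. We evaluate $W_L$ exactly on a Krylov space of depth $p$. On the orthogonal complement we estimate each $D_j$ from Gaussian probes, using fewer probes for the longer rollouts.

\begin{algorithm}[h]
\caption{Learning to Stabilize from a Forward Sketch}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} integers $t_0,L,p,n\ge0$
\State \textbf{Collect} $B,AB,\dots,A^{t_0+L+p}B$ from $\ell$ impulse responses
\State \textbf{Let} $\widehat P$ be an orthonormal basis of $\col(A^{t_0}B)$, and sample $\widehat A=\widehat P^\top A\widehat P$
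\State \textbf{Let} $\Pi_p$ be the orthogonal projector onto $\col[B,\dots,A^{p-1}B]$, with $\Pi_0=0$
\State \textbf{For} $0\le j<L$, draw $n_j=\lfloor n/(j+1)^3\rfloor$ independent vectors $\gamma_{ji}\sim\mathcal N(0,I)$
\State \quad \textbf{Set} $\Sigma_j=n_j^{-1}\sum_i\gamma_{ji}\gamma_{ji}^\top$ (zero if $n_j=0$), and compute $D_j\Sigma_j$ from rollouts
\State \textbf{Set} $\widehat W=W_L\Pi_p+\big(W_0+\sum_{j<L}D_j\Sigma_j\big)(I-\Pi_p)$
\State \textbf{Output:} $K=-(W_LB)^{-1}\widehat A\,\widehat W$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0>0$ such that, with suitable parameters, Algorithm~\ref{alg} has the following guarantees on $\cC$.
\begin{enumerate}
\item[(a)] If $\chi\le c_0\delta$, it is deterministic and stabilizes with $C\ell\log(1/\delta)$ samples.
\item[(b)] If $\chi\ge\delta$ and $\eta\in[0,1/2]$, it stabilizes with probability at least $1-\eta$ using $C(\ell\log(1/\delta)+F(r_+))$ samples. For $\eta=0$ it is deterministic.
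\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The quadratic dependence on $\chi/\delta$ has a simple source. With $n$ probes, the sketch has error about $\chi/\sqrt n$ in each fixed direction. The loop amplifies this error by at most about $1/\delta$.

\section{Systems That Are Hard to Stabilize}\label{sec:hard}

Fix a learner that uses $m$ samples and an integer $2\le k\le1/(20\delta)$. Let $N=4m+3k\ell$. Let $M=2^h$ be the largest power of two with $M\sqrt k\le1/(10\delta)$. Then
\[
1\le h\le\log_2(1/\delta),\qquad M\sqrt k>1/(20\delta).
\]
Let $E\in\C^{N\times\ell}$ consist of the first $\ell$ columns of the identity. Let $U$ be a Haar-distributed $N\times N$ unitary matrix, and put
\[
S=(1-1/k)(I-EE^*)U .
\]
We identify $\C^N$ with $\R^{2N}$, so the following system is real. Its states are $x^u,s_1,\dots,s_h\in\R^\ell$ and $y,y'\in\C^N$, and a superscript $+$ denotes the next state:
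\begin{equation}\label{eq:hard}
\begin{aligned}
&(x^u)^+=4x^u+\Delta\begin{bmatrix}y\\y'\end{bmatrix}+u,\qquad s_1^+=u,\qquad s_{i+1}^+=2s_i\quad(1\le i<h),\\
&y^+=Sy+2Es_h,\qquad (y')^+=y .
\end{aligned}
\end{equation}
The entries of $\Delta\in\R^{\ell\times4N}$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $U$, with $\sigma=\chi/(48\sqrt N)$. In this section we assume $\ell(1+h)+4N\le\dx$. Any remaining states are decoupled and have zero dynamics. The transfer matrix from $u$ to $y\in\R^{2N}$ is
\[
g(z)=Mz^{-h}(zI-S_{\R})^{-1}E_{\R},
\]
where $S_\R$ and $E_\R$ are the real matrices of $S$ and of $E:\R^\ell\to\C^N$.

Each part of the system has a role. The chain $s_1,\dots,s_h$ amplifies the input. The state $y$ stores it for about $k$ steps in directions unknown to the learner. The delayed copy $y'$ lets a real coupling produce any phase at a nonreal frequency.

\begin{lemma}\label{lem:member}
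If $\|\Delta\|\le\chi$, then system \eqref{eq:hard} belongs to $\cC$. Also, $\|g(z)\|\le M\sqrt k$ for $|z|\ge1$.
\end{lemma}

\subsection{What the Samples Reveal}

We give the learner more information than it asks for. For each sample, we append two vectors to an orthonormal list $q_1,q_2,\dots\in\C^N$, so that its complex span contains the queried $y$ and $y'$. We reveal $Uq_j$ and the restriction of $\Delta$ to $\C q_j\times\C q_j$. This information determines the answer to the query.

Let $\Pi$ be the orthogonal projector of $\R^{2N}$ onto the complement of the complex span of $q_1,\dots,q_{2m}$. The next lemma says that a substantial part of the input response lies in this unexplored space.

\begin{lemma}\label{lem:hidden}
For each $z$ with $|z|=1+\delta$,
\[
\E\log\vol(\Pi g(z))\ge\ell\log(M\sqrt k)-C(\ell+m/k).
\]
\end{lemma}

\subsection{What a Stabilizing Controller Must Know}

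The learner knows nothing about the realized coupling on the unexplored space. The unstable pole prevents the controller from having small closed-loop gain at every frequency. Together with Lemma~\ref{lem:hidden}, these facts give the following inequality.

\begin{lemma}\label{lem:key}
Suppose that the learner returns an LTI controller and fails with probability at most $\eta\le1/2$ on every system in $\cC$. Then
\[
\frac{\chi^2}{\delta^2}\min\Big\{1,\frac{r_-}{N}\Big\}\le C\exp\Big(\frac{Cm}{k\ell}\Big).
\]
\end{lemma}

\section{Sample Complexity Analysis}

Our main result follows by choosing the memory length $k$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that, if $\chi\ge C_0\delta$, $\dx\ge C_0\ell\log(1/\delta)$ and $\eta\in[0,1/2]$, then
\[
c\min\{\dx,\,F(r_-)\}\ \le\ \Sdy(\eta)\ \le\ \Sst(\eta)\ \le\ C\min\{\dx,\ \ell\log(1/\delta)+F(r_+)\}.
\]
The lower bound holds even if the learner is given $A_u$, $B$ and the right unstable subspace.
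\end{theorem}

\noindent\textbf{Proof idea:}
The upper bound combines Theorem~\ref{thm:upper} with full identification, which costs $\dx+\ell$ samples. For the lower bound, let $J$ be the closed-loop transfer matrix from a disturbance on $x^u$ to the input. Stability forces $|\det J(4)|\ge(2/3)^\ell$. Hence $|\det J|$ has a geometric mean at least this large on the circle $|z|=1+\delta$. On the other hand, $J^{-1}$ contains the unobserved Gaussian part of $\Delta$, multiplied by the unexplored response $\Pi g$. If that response is large, anti-concentration makes $\det J$ small, whatever controller was chosen. This gives the bound with $r=\ell$.

To obtain the dependence on $\eta$, we add to $\Delta$ a rank-one perturbation tuned to a random frequency. The Remez inequality shows that it destabilizes the loop with non-negligible probability. A change of Gaussian measure then turns this into a failure of the learner. The full proof is in Appendix~\ref{app:lower}.

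\begin{corollary}\label{cor:tight}
Under the assumptions of Theorem~\ref{thm:lower}, its two bounds differ by a factor at most $C\log(1/\delta)$. They match up to absolute constants in the following cases.
\begin{enumerate}
\item[(a)] For deterministic learners, the sample complexity is
$\Theta\big(\min\{\dx,\ \frac\ell\delta\log\frac\chi\delta\}\big)$.
\item[(b)] Suppose that $\eta\le\delta^9$ or $\ell\ge\log(1/\delta)$. Suppose also that $\ell=1$ or $\chi\ge\delta\sqrt{\log(1/\delta)}$. Then $\Sdy(\eta)$ and $\Sst(\eta)$ are both $\Theta(\min\{\dx,F(r_+)\})$.
\end{enumerate}
\end{corollary}

\begin{proof}
By concavity, $F(ar)\le aF(r)$ for $a\ge1$. Also $r_+\le r_-+9\log(1/\delta)$, and $F(r_-)\ge c\ell$ by \eqref{eq:Flow}. This gives the first claim. In (a), $r_+=r_-=\infty$. In (b), $r_-\ge\log(1/\delta)$, so $r_+\le10r_-$. In both cases \eqref{eq:Flow} gives $\ell\log(1/\delta)\le CF(r_-)$.
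\end{proof}

\begin{corollary}\label{cor:example}
Let $\ell=1$ and $\delta=1/\dx$, with $\dx$ sufficiently large. The sample complexity is as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Coupling & Deterministic & Randomized, $\eta=\dx^{-9}$\\
\midrule
$\chi\le c_0/\dx$ & $\mathcal O(\log\dx)$ & $\mathcal O(\log\dx)$\\
$\chi=C_0/\dx$ & $\Theta(\dx)$ & $\Theta(\log\dx)$\\
$C_0/\dx\le\chi\le1$ & $\Theta(\dx)$ & $\Theta(\min\{\dx,\ \chi^2\dx^2\log\dx\})$\\
\bottomrule
\end{tabular}
\end{center}
For $\chi\ge\dx^{-1/2}$, even success probability $1/2$ requires $\Omega(\dx)$ samples.
\end{corollary}

These statements follow by substitution in \eqref{eq:F}. They show how far the $\mathcal O(\dx)$ term of \cite{toso} can be improved. In the worst case it can be improved only by a constant factor, so stabilizing one mode is then as costly as identifying the whole system. Under the assumptions of Theorem~\ref{thm:lower}, and up to logarithms, a randomized learner can do better exactly when $\ell\min\{\chi^2/\delta^2,1/\delta\}\ll\dx$.

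\section{Conclusions and Future Work}

We characterized the number of forward samples needed to stabilize a system in terms of its coupling and stability radius. Dynamic LTI controllers offer at most a logarithmic saving over static gains in the range of Theorem~\ref{thm:lower}. Random probing can offer an exponential saving.

The results have limits. Outside the cases of Corollary~\ref{cor:tight}, a factor $\log(1/\delta)$ remains between the bounds. The upper bound uses exact data, resets, and the normalization in Definition~\ref{def:class}. The hard systems have a non-normal stable block, and the rate may be smaller when $A_s$ is normal. Finally, the lower bound does not cover time-varying controllers, such as the periodic ones in \cite{hu}.

\begin{thebibliography}{99}\small
\bibitem{toso} L.~F. Toso, L.~Ye, J.~Anderson. Learning stabilizing policies via an unstable subspace representation. \emph{IEEE CDC}, 2025. arXiv:2505.01348.
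\bibitem{hu} Y.~Hu, A.~Wierman, G.~Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. \emph{NeurIPS}, 2022.
\bibitem{zhang24} Z.~Zhang, Y.~Nakahira, G.~Qu. Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise. arXiv:2406.00234.
\bibitem{zhang25} Z.~Zhang, Y.~Nakahira, G.~Qu. Stabilizing linear systems under partial observability: sample complexity and fundamental limits. arXiv:2503.16756.
\bibitem{wp-context} S.~W.~R. Werner, B.~Peherstorfer. Context-aware controller inference for stabilizing dynamical systems from scarce data. arXiv:2207.11049.
\bibitem{wp-sample} S.~W.~R. Werner, B.~Peherstorfer. On the sample complexity of stabilizing linear dynamical systems from data. arXiv:2203.00474.
\bibitem{waarde} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, M.~K. Camlibel. Data informativity: a new perspective on data-driven analysis and control. \emph{IEEE Trans. Automat. Control} 65, 2020.
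\bibitem{tsiamis} A.~Tsiamis, I.~Ziemann, M.~Morari, N.~Matni, G.~J. Pappas. Learning to control linear systems can be hard. \emph{COLT}, 2022.
\bibitem{zeng} X.~Zeng, Z.~Liu, Z.~Du, N.~Ozay, M.~Sznaier. On the hardness of learning to stabilize linear systems. \emph{IEEE CDC}, 2023.
\bibitem{chenhazan} X.~Chen, E.~Hazan. Black-box control for linear dynamical systems. \emph{COLT}, 2021.
\bibitem{dem} M.~Derezi\'nski, E.~N. Epperly, R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{cemmu} C.~Chen, E.~N.~W. Epperly, M.~W. Mahoney, R.~A. Meyer, J.~Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955.
\bibitem{hht} D.~Halikias, M.~E. Hochstenbach, A.~Townsend. Transpose-free linear algebra. arXiv:2606.01335.
\bibitem{amsel} N.~Amsel et al. Query efficient structured matrix learning. arXiv:2507.19290.
\bibitem{fl} J.~S. Freudenberg, D.~P. Looze. Right half plane poles and zeros and design tradeoffs in feedback systems. \emph{IEEE Trans. Automat. Control} 30, 1985.
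\bibitem{bg} Yu.~A. Brudnyi, M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR-Izv.} 7, 1973.
\bibitem{baydin} A.~G. Baydin, B.~A. Pearlmutter, D.~Syme, F.~Wood, P.~Torr. Gradients without backpropagation. arXiv:2202.08587.
\bibitem{giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
\bibitem{versh} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Appendix Roadmap}
Appendix~\ref{app:aux} collects three auxiliary results. Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}. Appendix~\ref{app:hidden} proves Lemmas~\ref{lem:member} and~\ref{lem:hidden}. Appendix~\ref{app:lower} proves Lemma~\ref{lem:key} and Theorem~\ref{thm:lower}.

\section{Auxiliary Results}\label{app:aux}

The first result follows by integrating the tail bound of \cite[Theorem 4.6.1]{versh}.

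\begin{lemma}\label{lem:cov}
Let $\Sigma$ be the sample second-moment matrix of $n\ge1$ standard Gaussian vectors in a space of dimension at most $3\ell$. For $r\ge\ell$,
$(\E\|\Sigma-I\|^r)^{1/r}\le C(\sqrt{r/n}+r/n)$.
\end{lemma}

\begin{lemma}\label{lem:det}
Let $Z\in\R^{\ell\times n}$ be standard Gaussian. For fixed $\Lambda\in\C^{\ell\times\ell}$ and full-column-rank $V\in\C^{n\times\ell}$,
\[
\E\Big(\frac{\vol(V)}{|\det(\Lambda+ZV)|}\Big)^{1/2}\le\Big(\frac{15}{\sqrt\ell}\Big)^{\ell/2}.
\]
\end{lemma}

\begin{proof}
By a QR factorization we may assume $V^*V=I$. The modulus of the determinant is the product of the distances of each row from the span of the earlier rows. Condition on the rows before row $i$, and let $j=\ell-i+1$. The $i$-th distance is at least the norm $\nu$ of the projection of row $i$ onto a fixed complex $j$-dimensional subspace.

In real coordinates this projection is Gaussian. Its covariance has eigenvalues $\lambda_a\in[0,1]$ with sum $j$. Whatever its mean,
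\[
\E e^{-t\nu^2}\le\prod_a(1+2t\lambda_a)^{-1/2}\le(1+2t)^{-j/2}.
\]
Taking $t=1/(2\epsilon^2)$ gives $\PP(\nu\le\epsilon\sqrt j)\le\min\{1,(\sqrt e\,\epsilon)^j\}\le\sqrt e\,\epsilon$. Hence $\E\nu^{-1/2}\le(1+\sqrt e)j^{-1/4}\le3j^{-1/4}$. Multiplying over the rows gives $3^\ell(\ell!)^{-1/4}\le(15/\sqrt\ell)^{\ell/2}$.
\end{proof}

\begin{lemma}\label{lem:remez}
Let $A(t)$ be a real square matrix that is affine in $t$, where $t$ ranges over a closed disc $D\subset\R^2$. Suppose that $\rho(A(t_*))\ge1+\delta$ for some $t_*\in D$ and $\delta\in(0,1]$. Then $A(t)$ is unstable on at least a fraction $(\delta/3)^4$ of $D$.
\end{lemma}

\begin{proof}
We use the planar case of \cite{bg}. If a real polynomial of degree at most $n$ is bounded by $1$ in modulus on a fraction $1-\epsilon$ of a convex body in $\R^2$, then on the whole body it is bounded by
\[
\mathrm T_n\Big(\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\Big)\le\Big(\frac{1+\epsilon^{1/4}}{1-\epsilon^{1/4}}\Big)^n,
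\]
where $\mathrm T_n$ is the Chebyshev polynomial.

Let $\epsilon<1$ exceed the unstable fraction. The sets $\{t:\|A(t)^j\|\le1\text{ for all }j\ge n\}$ increase with $n$ and cover all stable $t$. So for large $n$ the bound applies to every entry of $A(t)^n$. Gelfand's formula at $t_*$ gives $1+\delta\le(1+\epsilon^{1/4})/(1-\epsilon^{1/4})$, and thus $\epsilon^{1/4}\ge\delta/3$.
\end{proof}

\section{Analysis of the Sketch}\label{app:upper}

The constant $c_0\le1$ is fixed in Step 3. The other constants in Steps 2 and 3 do not depend on it. Since $\cC$ grows with $\chi$, we may assume $\chi\ge c_0\delta$. The algorithm uses at most $\ell(t_0+L+p+2)+2n$ samples.

\medskip
\noindent\textbf{Step 1: The matrices $W_j$.}
Let $P_s=P_2-P_1X$. Then $I=P_1W+P_sP_2^\top$ and $AP_s=P_sA_s$, so
\[
A^t=P_1A_u^tW+P_sA_s^tP_2^\top .
\]
It follows that $\|A^{t_0}B(WB)^{-1}A_u^{-t_0}-P_1\|\le8\cdot2^{-t_0}$. After an orthogonal change of the basis $P_1$, which preserves Definition~\ref{def:class}, we have $\|\widehat P-P_1\|+\|\widehat A-A_u\|\le C2^{-t_0}$.

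The same identity gives $A_u^{-j}P_1^\top A^j=W-A_u^{-j}XA_s^jP_2^\top$. Since $\|A\|\le9$,
\[
\|W_j-W\|\le\chi2^{-j-1}+C9^j2^{-t_0}.
\]
Take $L=\lceil\log_2(C_1/\delta)\rceil$ with $C_1$ large. Then take $t_0=\mathcal O(\log(1/\delta))$ such that $C9^L2^{-t_0}\le c_0\delta2^{-L-1}$. We obtain
\begin{equation}\label{eq:Dj}
\|W_j-W\|\le\chi2^{-j}\quad(j\le L),\qquad\|D_j\|\le2\chi2^{-j}\quad(j<L).
\end{equation}

\noindent\textbf{Step 2: Reduction to a small-gain condition.}
Let $A_\star=A+BK_\star$ and $G_\star(z)=(zI-A_\star)^{-1}B$. The change of coordinates $x\mapsto(Wx,P_2^\top x)$ and its inverse have norm at most $2$. In these coordinates $A_\star$ is block lower triangular, with diagonal blocks $0$ and $A_s$ and a bounded off-diagonal block. By a Neumann series, $\|(zI-A_s)^{-1}\|\le2/\delta$ for $|z|\ge1-\delta/2$. Hence $A_\star$ is stable, and on that region $G_\star$ is analytic with $\|G_\star\|\le C/\delta$.

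We have $\det(zI-A-BK)=\det(zI-A_\star)\det(I-(K-K_\star)G_\star(z))$. By the maximum principle, $K$ is therefore stabilizing if $\|(K-K_\star)G_\star\|<1$ on the unit circle.

Write $\widehat\theta=-(W_LB)^{-1}\widehat A$. Step 1 gives $\|\widehat\theta\|\le C$ and $\|\widehat\theta W_L-K_\star\|\le C2^{-L}$. For $C_1$ large, the latter error contributes at most $1/2$. So there is an absolute constant $c_1$ such that $K$ is stabilizing whenever
\[
\sup_{|z|=1}\|f(z)\|\le c_1,\qquad
f=(\widehat W-W_L)G_\star=\sum_{j<L}D_j(\Sigma_j-I)(I-\Pi_p)G_\star .
\]

For $i<p$, the columns of $A_\star^iB$ lie in $\col[B,\dots,A^{p-1}B]$. So $z^p(I-\Pi_p)G_\star(z)$ is analytic at infinity. The maximum principle on $|z|\ge1-\delta/2$ gives
\begin{equation}\label{eq:tail}
\|(I-\Pi_p)G_\star(z)\|\le\frac C\delta\Big(\frac{1-\delta/2}{1-\delta/4}\Big)^p\le\frac C\delta e^{-p\delta/4}
\qquad\text{for }|z|\ge1-\delta/4 .
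\end{equation}

\noindent\textbf{Step 3: Deterministic parameters.}
Let $n=0$. By \eqref{eq:Dj} and \eqref{eq:tail}, $\|f\|\le C(\chi/\delta)e^{-p\delta/4}$ on the unit circle. Fix $c_0$ so that $Cc_0\le c_1$, and take $p=\lceil(4/\delta)\log(\chi/(c_0\delta))\rceil$. This proves (a), where $p=0$. It also proves (b) when $r_+>\ell/\delta$.

\medskip
\noindent\textbf{Step 4: Randomized parameters.}
Let $r=r_+\le\ell/\delta$ and $n\ge r$. For fixed $z$, the $j$-th term of $f$ involves $\Sigma_j$ only through its compression to a fixed real subspace of dimension at most $3\ell$. By Lemma~\ref{lem:cov}, the compression of $\Sigma_j-I$ has $L^r$ norm at most $C(j+1)^3\sqrt{r/n}$. This also holds when $n_j=0$, since then $(j+1)^3>n$. Minkowski's inequality gives
\[
(\E\|f(z)\|^r)^{1/r}\le\beta:=C\frac\chi\delta e^{-p\delta/4}\sqrt{\frac rn}\qquad\text{for }|z|=1-\delta/4 .
\]
The function $\|f\|^r$ is subharmonic outside this circle, including at infinity. By the Poisson formula, its supremum on $|z|=1$ is at most $8/\delta$ times its mean on $|z|=1-\delta/4$. If $\beta\le c_1/(8e)$, Markov's inequality bounds the failure probability by $(8/\delta)(8e)^{-r}\le\eta$.

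To achieve this, put $x=\chi^2r/(\ell\delta)$ and choose
\[
p=\Big\lceil\frac2\delta\log(1+x)\Big\rceil,\qquad
n=\Big\lceil r+C\frac{r\chi^2}{\delta^2(1+x)}\Big\rceil=\Big\lceil r+C\frac\ell\delta\frac x{1+x}\Big\rceil .
\]
We have $F(r)=(\ell/\delta)\log(1+x)$, $x/(1+x)\le\log(1+x)$, and $r\le CF(r)$ by \eqref{eq:Flow}. Thus $\ell p+2n\le CF(r)$, which proves (b). \qed

\section{The Unexplored Response}\label{app:hidden}

\subsection{Proof of Lemma~\ref{lem:member}}
Since $E^*S=0$, we have $\|Sy+2Es_h\|^2=\|Sy\|^2+4\|s_h\|^2$. It follows that $\|A_s\|\le2$. Also $A_u=4I$, $\|B\|=\sqrt2$, and $\|WB-I\|\le\|X\|\le1/2$. The matrix $A_s$ is block triangular with stable diagonal blocks.

Let $|z|\ge1$ and $zy=S_\R y+E_\R v$. By orthogonality, $\|y\|^2\le(1-1/k)^2\|y\|^2+\|v\|^2$. So $\|(zI-S_\R)^{-1}E_\R\|\le\sqrt k$, which gives the bound on $g$. Also $\|(zI-S_\R)^{-1}\|\le k$.

Now apply $(zI-A_s)^{-1}$ to a unit vector. The components of the result satisfy
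\[
\|(s_1,\dots,s_h)\|\le\sum_{j<h}2^j\le M,\qquad\|y\|\le k+2M\sqrt k,\qquad\|y'\|\le\|y\|+1 .
\]
The padded states form a decoupled block with resolvent norm at most $1$. Hence the resolvent norm is at most $3k+5M\sqrt k\le1/\delta$. \qed

\subsection{Adaptive Products with a Haar Matrix}

Call $Q=[q_1,\dots,q_n]$ \emph{adaptive} if its columns are orthonormal and each $q_j$ is a function of $Uq_1,\dots,Uq_{j-1}$ and a seed independent of $U$. All spaces in this subsection are complex.

\begin{lemma}\label{lem:haar}
Let $Q$ be adaptive, $0<\varrho<1$, $T=I-\varrho U$ and $P=I-QQ^*$.
\begin{enumerate}
\item[(a)] If $N\ge2n+\ell$, then every random $\widehat X\in\C^{N\times\ell}$ with columns in $\col(Q)$ satisfies
\[
\E\log\vol(E-T\widehat X)\ge\frac\ell2\log\frac{1-\varrho^2}{2}+n\log\varrho .
\]
\item[(b)] If $N\ge2(n+k\ell)+\ell$, then
\[
\E\log\vol(PT^{-1}E)\ge\frac\ell2\log\frac{k^2(1-\varrho^2)}{8}+(n+k\ell)\log\varrho .
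\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the seed, and let $Y=UQ=[y_1,\dots,y_n]$. Given $y_1,\dots,y_{j-1}$, the law of $U$ is invariant under left multiplication by unitaries that fix these vectors. Hence $Y$ is a uniformly random orthonormal frame, as in \cite[Theorem 3.1]{dem}. In particular, its law is unchanged when one column is multiplied by a phase.

Let $T_0=I-\varrho YQ^*$, so that $T_0Q=TQ=Q-\varrho Y$ and $T_0P=P$. If $x=T_0^{-1}v$, then $x=\varrho YQ^*x+v$. Cauchy--Schwarz gives $\|x\|^2\le\|Q^*x\|^2+\|v\|^2/(1-\varrho^2)$. If $v\perp\col(Y)$, Pythagoras gives $\|x\|^2\le\|Q^*x\|^2+\|v\|^2$. Therefore
\begin{equation}\label{eq:energy}
\|PT_0^{-1}\|\le(1-\varrho^2)^{-1/2},\qquad\|PT_0^{-1}v\|\le\|v\|\quad\text{for }v\perp\col(Y).
\end{equation}

\emph{Part (a).} Let $V$ be an orthonormal basis of $\col[Y\ E]^\perp$, and define
\[
d_j=\big|\det[q_1-\varrho y_1,\dots,q_j-\varrho y_j,\ \varrho y_{j+1},\dots,\varrho y_n,\ E,\ V]\big| .
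\]
Changing the phase of $y_j$ affects only column $j$ of this matrix, because $q_1,\dots,q_j$ depend only on $y_1,\dots,y_{j-1}$. The mean of $\log|\alpha+\beta e^{i\phi}|$ over $\phi$ is at least $\log|\beta|$. So $\E\log d_j\ge\E\log d_{j-1}$.

Next, $d_0=\varrho^n\vol((I-YY^*)E)$. By Gram--Schmidt, the square of this volume is a product of $\mathrm{Beta}(N-n-i,n)$ variables for $0\le i<\ell$ (it equals $1$ if $n=0$). The reciprocal of each has mean $1+n/(N-n-i-1)\le2$. Jensen's inequality now gives
\begin{equation}\label{eq:dn}
\E\log d_n\ge n\log\varrho-\tfrac\ell2\log2 .
\end{equation}

We also have $\E\log|\det T_0|=0$. Indeed, $\det(I-\varrho\sum_{i<j}y_iq_i^*-\varrho\zeta y_jq_j^*)$ has no zero with $|\zeta|\le1$. Averaging its log-modulus over the phase of $y_j$ therefore deletes the $j$-th term. Apply this for $j=n,\dots,1$.

Finally, let $\mathcal R=E-T\widehat X$. Column operations and \eqref{eq:energy} give
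\begin{align*}
d_n=|\det[T_0Q,\mathcal R,V]|
&\le|\det T_0|\,\vol(PT_0^{-1}\mathcal R)\,\vol(PT_0^{-1}V)\\
&\le|\det T_0|\,(1-\varrho^2)^{-\ell/2}\vol(\mathcal R).
\end{align*}
Take logarithms and expectations, and use \eqref{eq:dn}.

\emph{Part (b).} Put $e=PT^{-1}E$, $a=PT_0^{-1}E$ and $\Theta=\varrho PT_0^{-1}UP$. The range of $UP$ is orthogonal to $Y$, so $\|\Theta\|\le1$ by \eqref{eq:energy}. From $T=T_0-\varrho UP$ we get $(I-\Theta)e=a$. Hence
\[
\bar a:=\frac1k\sum_{j<k}\Theta^ja=\frac1k(I-\Theta^k)e,\qquad\vol(\bar a)\le(2/k)^\ell\vol(e).
\]
The matrices $a$, $P$ and $T_0$ are determined by the observed products. Applying $\Theta$ to a known vector takes one further product with $U$. So $Q$ extends to an adaptive $Q'$ with $n+k\ell$ columns whose span contains the columns of $a,\Theta a,\dots,\Theta^{k-1}a$.

For every $v$ we have $v-PT_0^{-1}v=TQQ^*T_0^{-1}v\in T\col(Q)$. In particular, the columns of $E-a$ lie in $T\col(Q)$. For $w=Pw$, the same identity with $v=\varrho Uw$ gives $w-\Theta w\in Tw+T\col(Q)$. By induction, the columns of $E-\Theta^ja$ lie in $T\col(Q')$ for all $j<k$. Thus $\bar a=E-T\widehat X$ for some $\widehat X$ with columns in $\col(Q')$. Applying (a) to $Q'$ proves (b).
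\end{proof}

\subsection{Proof of Lemma~\ref{lem:hidden}}
Regard $\Delta$ as part of the seed. Then $Q=[q_1,\dots,q_{2m}]$ is adaptive. Write $z=(1+\delta)e^{i\theta}$, $\alpha=1-1/k$ and $\varrho=\alpha/(1+\delta)$. Since $\delta\le1/k$, we have $1-\varrho^2\ge1/k$ and $\log\varrho\ge-4/k$. Lemma~\ref{lem:haar}(b), applied to the Haar matrix $e^{-i\theta}U$, gives
\begin{equation}\label{eq:volU}
\E\log\vol\big(P(zI-\alpha U)^{-1}E\big)\ge\tfrac\ell2\log k-C(\ell+m/k).
\end{equation}

We now pass from $\alpha U$ to $S$. With $\Xi=I+\alpha E^*U(zI-\alpha U)^{-1}E$, we have
\[
(zI-\alpha U)^{-1}E=(zI-S)^{-1}E\,\Xi,\qquad\det\Xi=\frac{\det(zI-S)}{\det(zI-\alpha U)} .
\]
Averaging over $U\mapsto e^{i\phi}U$ shows that both determinants on the right have expected log-modulus $N\log|z|$. So \eqref{eq:volU} also holds with $S$ in place of $\alpha U$.

It remains to pass to the real system. Define $\Psi:\C^{2N}\to\C^N$ by $\Psi(v,v')=(v+iv')/\sqrt2$. Then $\|\Psi\|=1$, $\Psi S_\R=S\Psi$, $\Psi\Pi=P\Psi$ and $\Psi E_\R=E/\sqrt2$. Hence
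\[
\vol(\Pi g(z))\ge\big(M|z|^{-h}/\sqrt2\big)^\ell\,\vol\big(P(zI-S)^{-1}E\big).
\]
Since $|z|^h\le e^{\delta h}\le e$, the lemma follows. \qed

\section{Proof of the Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:key}}

Let $\cF$ be generated by $U$, the learner's seed, and all revealed information. The controller and $\Pi$ are $\cF$-measurable. Given $U$ and the seed, $\Delta$ is observed along adaptively chosen orthonormal real directions. By rotation invariance, applied one direction at a time, its conditional law given $\cF$ is that of
\begin{equation}\label{eq:post}
\Delta=\Delta_0+\sigma Z(\Pi\oplus\Pi),
\end{equation}
where $\Delta_0$ is $\cF$-measurable and $Z$ is an independent standard Gaussian matrix.

Let $\omega$ be the harmonic measure of $\{|z|>1+\delta\}\cup\{\infty\}$ at the point $4$. It is a probability measure on the circle $z=(1+\delta)e^{i\theta}$. Since $\delta\le1/40$, its density with respect to the uniform measure is at most $2$. In particular, $\int\log|\sin\theta|\,d\omega\ge-2\log2$.

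\medskip
\noindent\textbf{Step 1: Stability forces a large gain.}
Let $\bar g=[g;\,z^{-1}g]$ be the transfer matrix from $u$ to $(y,y')$. Add a disturbance $w$ to the equation for $x^u$, and let $J(z)$ be the closed-loop transfer matrix from $w$ to $u$. The closed-loop transfer matrix from $w$ to $x^u$ is
\[
(z-4)^{-1}\big((I+\Delta\bar g)J+I\big).
\]
Suppose that the closed loop is stable and $\|\Delta\|\le\chi$. Then this matrix has no pole at $4$, so $(I+\Delta\bar g(4))J(4)=-I$. Since $\|\Delta\bar g(4)\|\le1/2$, subharmonicity gives
\begin{equation}\label{eq:poisson}
\int\log|\det J|\,d\omega\ge\log|\det J(4)|\ge\ell\log(2/3).
\end{equation}

By Lemmas~\ref{lem:member} and~\ref{lem:hidden}, the variable $\ell\log(M\sqrt k)-\int\log\vol(\Pi g)\,d\omega$ is nonnegative and has mean at most $C(\ell+m/k)$. Let $\cE$ be the event that
\begin{itemize}
\item this variable is at most eight times that bound,
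\item $\|\Delta\|\le\chi/2$, and
\item the closed loop is stable.
\end{itemize}
We have $\E\|\Delta\|\le\sigma(\sqrt\ell+2\sqrt N)\le\chi/16$. Markov's inequality and Lemma~\ref{lem:member} give $\PP(\cE)\ge1-\frac18-\frac18-\eta\ge\frac14$.

Put $H(z)=\vol(\Pi g(z)J(z))^{1/\ell}$. On $\cE$, \eqref{eq:poisson} and $M\sqrt k>1/(20\delta)$ give
\begin{equation}\label{eq:Gamma}
\int\log\big(H(z)|\sin\theta|\big)\,d\omega\ge\log\Gamma,\qquad
\Gamma:=\frac1\delta\exp\Big(-C_2\Big(1+\frac m{k\ell}\Big)\Big).
\end{equation}
Let $r=\min\{r_-,N\}\ge\ell$. Since $\sigma=\chi/(48\sqrt N)$, the lemma follows once we prove
\begin{equation}\label{eq:goal}
\sigma\Gamma\sqrt r\le C .
\end{equation}

\noindent\textbf{Step 2: The unknown coupling forces a small gain.}
Write the controller as $u=K_u(z)x^u+K_s(z)x^s$, where $x^s$ collects the stable states. Let $G$ be the transfer matrix from $u$ to $x^s$. As rational matrices,
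\[
\big[(z-4)(I-K_sG)-K_u(I+\Delta\bar g)\big]J=K_u .
\]
The bracket is asymptotic to $zI$ at infinity. On $\cE$ we have $\det J\not\equiv0$, and hence $\det K_u\not\equiv0$. By \eqref{eq:post}, for all but finitely many $z$,
\[
J^{-1}=\Lambda(z)-\sigma Z(\Pi\oplus\Pi)\bar g,\qquad
\Lambda=(z-4)K_u^{-1}(I-K_sG)-I-\Delta_0\bar g .
\]
The matrix $\Lambda$ is $\cF$-measurable, and $\vol((\Pi\oplus\Pi)\bar g)\ge\vol(\Pi g)$. Apply Lemma~\ref{lem:det} conditionally on $\cF$, and then Jensen's inequality. For $z\sim\omega$ drawn independently of everything else, we obtain
\[
\E\big[H(z)^{1/2}\mathbf 1_\cE\big]\le\big(15/(\sigma\sqrt\ell)\big)^{1/2}.
\]

Let $\xi=(H(z)|\sin\theta|)^{1/4}\mathbf 1_\cE$. Then $\E\xi^2\le(15/(\sigma\sqrt\ell))^{1/2}$. By \eqref{eq:Gamma} and Jensen's inequality, $\E\xi\ge\Gamma^{1/4}/4$. The Cauchy--Schwarz and Paley--Zygmund inequalities give, respectively,
\begin{equation}\label{eq:PZ}
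\sigma\Gamma\sqrt\ell\le C,\qquad
\PP\big(\xi\ge\Gamma^{1/4}/8\big)\ge c\,(\sigma\Gamma\sqrt\ell)^{1/2}.
\end{equation}
The first inequality proves \eqref{eq:goal} whenever $r\le C\ell$.

\medskip
\noindent\textbf{Step 3: Small failure probabilities.}
We may assume $r>\ell$ and $\sigma\Gamma\sqrt r\ge12\cdot8^4$, since otherwise \eqref{eq:goal} holds. We will show that $r\le C\ell$. Put
\[
\tau=6\cdot8^4/\Gamma\le\sigma\sqrt r/2\le\chi/2 .
\]
Let $\mathcal V\subset\R^{2N}$ be spanned by the real and imaginary parts of the columns of $\Pi g(z)$. Its dimension is at most $2\ell$. Given $\cF$ and $z$, make three further draws, independent of each other and of $Z$:
\begin{itemize}
\item $i$ uniform in $\{1,\dots,\ell\}$;
\item $v$ uniform on the unit sphere of $\mathcal V$, with $v=0$ if $\mathcal V=\{0\}$;
\item $t=(t_1,t_2)$ uniform in the disc $\|t\|\le\tau$.
\end{itemize}
Define $\Delta'=e_i\,[\,t_1v^\top\ \ t_2v^\top]$, where $e_i$ is the $i$-th basis vector of $\R^\ell$. Let $\mathcal B$ be the $\cF$-measurable set of couplings of norm at most $\chi$ for which the returned controller is not stabilizing. We bound $\PP(\Delta+\Delta'\in\mathcal B)$ from both sides.

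\emph{Upper bound.} By assumption, $\PP(\Delta\in\mathcal B)\le\eta$. We have $\Delta'=\Delta'(\Pi\oplus\Pi)$ and $\|\Delta'\|_F\le\tau$. So, given $\cF$ and $\Delta'$, the shifted law has a density with respect to \eqref{eq:post} whose second moment is at most $e^{\tau^2/\sigma^2}\le e^{r/4}$. Also, $\ell<r\le r_-$ implies $\eta\le\delta^8e^{\ell-r}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:up}
\PP(\Delta+\Delta'\in\mathcal B)\le\sqrt\eta\,e^{r/8}\le\delta^4e^{\ell/2-3r/8}.
\end{equation}

\emph{Lower bound.} By \eqref{eq:PZ}, with probability at least $cr^{-1/4}$ the event $\cE$ holds and $H(z)|\sin\theta|\ge\Gamma/8^4$. Fix such an outcome.

By Hadamard's inequality, some column $b$ of $\Pi g(z)J(z)$ has norm at least $H(z)$. The index $i$ selects it with probability $1/\ell$. One of $\operatorname{Re}b,\operatorname{Im}b\in\mathcal V$ has norm at least $H(z)/\sqrt2$. The unit sphere of $\mathcal V$ is covered by $3^{2\ell}$ caps of angular radius $\pi/3$, so each such cap has measure at least $9^{-\ell}$. With probability at least $9^{-\ell}$, therefore,
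\[
\varphi:=v^\top g(z)J(z)e_i=v^\top b\qquad\text{satisfies}\qquad|\varphi|\ge H(z)/3 .
\]

Adding $\Delta'$ multiplies the closed-loop characteristic polynomial at $z$ by
\[
\det\big(I-\Delta'\bar g(z)J(z)\big)=1-(t_1+t_2/z)\varphi .
\]
This vanishes at a real pair $t_*$ with $\|t_*\|\le2/(|\varphi||\sin\theta|)\le\tau$. At $t_*$ the closed loop has the eigenvalue $z$, of modulus $1+\delta$. The closed-loop matrix is affine in $t$. By Lemma~\ref{lem:remez}, it is unstable with probability at least $(\delta/3)^4$ over $t$. Moreover, $\|\Delta+\Delta'\|\le\chi$. Altogether,
\begin{equation}\label{eq:low}
\PP(\Delta+\Delta'\in\mathcal B)\ge c\,r^{-1/4}\ell^{-1}9^{-\ell}\delta^4 .
\end{equation}

Comparing \eqref{eq:up} and \eqref{eq:low} gives $r\le C\ell$. Then \eqref{eq:goal} follows from \eqref{eq:PZ}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound follows from Theorem~\ref{thm:upper}(b) and full identification. For the lower bound, take $C_0\ge40$, so that $\delta\le1/40$. Consider a learner that uses $m$ samples and fails with probability at most $\eta$. We may assume $m\le\dx/56$. Choose
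\[
k=\min\big\{\lfloor m/\ell\rfloor+2,\ \lfloor1/(20\delta)\rfloor\big\}.
\]
Then $N\le7m+6\ell$. For $C_0$ large,
\[
\ell(1+h)+4N\le28m+\ell\big(25+\log_2(1/\delta)\big)\le\dx,
\]
so Lemma~\ref{lem:key} applies.

\emph{Case 1: $k=\lfloor m/\ell\rfloor+2$.} Here $m/(k\ell)\le1$, so $(\chi/\delta)^2\min\{1,r_-/N\}\le C_3$. Take $C_0^2\ge12C_3$. Then the minimum must equal $r_-/N$, and
\[
7m+6\ell\ge N\ge\frac{r_-\chi^2}{C_3\delta^2}\ge12\ell .
\]
Hence $m\ge r_-\chi^2/(14C_3\delta^2)\ge cF(r_-)$.

\emph{Case 2: $k=\lfloor1/(20\delta)\rfloor<\lfloor m/\ell\rfloor+2$.} Put $\beta=m/(k\ell)$. Then $\beta\ge1/2$ and $N\le10m\le\beta\ell/\delta$. Lemma~\ref{lem:key} gives
\[
x:=\frac{\chi^2}{\delta^2}\min\Big\{1,\frac{\delta r_-}{\ell}\Big\}\le C(1+\beta)e^{C\beta}.
\]
Since $\beta\ge1/2$, this implies $\log(1+x)\le C\beta$. As $k\ge1/(40\delta)$, we get $m=\beta k\ell\ge cF(r_-)$.

Finally, $A_u$, $B$ and the right unstable subspace of \eqref{eq:hard} do not depend on $(U,\Delta)$. Giving them to the learner therefore leaves the proof unchanged. \qed

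\end{document}
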